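\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,framed,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\maxid}{\textsf{MAX-ID}\xspace}
\newcommand{\solver}{\textsf{MaxID}}
\newcommand{\vs}{1 vs.\ 2 cycles\xspace}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\rev}[1]{\overline{#1}}

\title{\bf A Short Proof of Optimal Deterministic\\
Massively Parallel Connectivity on Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] proved that the connected
components of a forest can be found deterministically in $O(\log D)$ rounds of
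low-space Massively Parallel Computation (\mpc) with linear global memory. Here
$D$ is the largest diameter of a component, and the algorithm is not told its
value. They also proved that this runtime is optimal under the \vs conjecture.

We give a short proof of the whole theorem, using only sorting and prefix sums
as black boxes. We keep their rule that a node exponentiates in every direction
but its most expensive one. However, we apply it to all nodes, with no limit on
what a single node learns. After $O(\log D)$ steps, any two nodes of a tree are
then at most three shortcuts apart. This removes the distinction between light
and heavy nodes, the compression and decompression of subtrees and paths, and
the separate algorithm for large diameters. The conditional lower bound follows
from a short deterministic reduction that computes a power of a permutation.
\end{abstract}

\section{Introduction}

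Finding connected components is a basic step in processing large graphs, and a
standard test of what a parallel model can do. We study it in the Massively
Parallel Computation (\mpc) model~\cite{KSV10}. A graph with $n$ nodes and $m$
edges is spread arbitrarily over a set of machines. Its nodes have distinct
identifiers (IDs) of $O(\log n)$ bits, which is also the size of a word. In the
\emph{low-space} regime a machine has $O(n^\delta)$ words of \emph{local
memory}, for an arbitrary constant $0<\delta<1$. In a round, every machine
computes freely on its data and then exchanges $O(n^\delta)$ words in total with
other machines. The sum of the local memories is the \emph{global memory}, which
ideally is $O(n+m)$.

Let $D$ be the largest diameter of a component. For general graphs, Andoni et
al.~\cite{ASSWZ18} gave a randomized algorithm with $O(\log D\cdot\log\log n)$
rounds. Behnezhad et al.~\cite{BDELM19} lowered this to $O(\log D+\log\log n)$,
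and Coy and Czumaj~\cite{CC22} reached the same bound deterministically. For
forests, Balliu, Latypov, Maus, Olivetti and Uitto~\cite{BLMOU23} removed the
dependence on $n$. Their algorithm has many interacting parts, and we show that
most of them can be left out.

\subsection{Our Contributions}

We give a new proof of the main theorem of~\cite{BLMOU23}.

\begin{theorem}[Connected Components]\label{thm:main}
There is a deterministic low-space \mpc algorithm that, given a forest, lets
every node output the maximum ID of its component. It takes $O(\log D)$ rounds,
where $D$ is the largest diameter of a component, and uses $O(n+m)$ words of
global memory. It is component-stable and is not given $D$. If the \vs
conjecture (Conjecture~\ref{conj}) holds, its runtime is asymptotically optimal.
\end{theorem}

The algorithm repeats two constant-round steps. One adds shortcuts, and the
other contracts at least a quarter of the edges. The lower bound is stated
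precisely in Theorem~\ref{thm:lower}. It covers every diameter bound $D\le n$
that tends to infinity, which includes the range from $\Omega(\log n)$ to
$n^{o(1)}$ treated in~\cite{BLMOU23}. We do not revisit the further results
of~\cite{BLMOU23} on rooting and on locally checkable labelings.

\subsection{Challenges and Techniques}

Graph exponentiation joins every node to the neighbors of its neighbors. It
halves the diameter, but already on a star it needs quadratic memory. In a
rooted tree it is cheap to exponentiate downwards, because a node has few
ancestors. The difficulty is that the input has no root.

\paragraph{Balanced Exponentiation.}
The answer of~\cite{BLMOU23} is to let a node skip the direction that looks
largest. We take three ideas from that work: this rule, the use of an imaginary
root to bound its cost, and the observation that it shortens any four
consecutive shortcuts. We also follow its outer scheme of shrinking the forest
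to free memory and trying larger and larger guesses.

In~\cite{BLMOU23}, everything a node has learned is kept on one machine, so a
node must stop once it knows too much. Progress is therefore guaranteed only in
\emph{light} subtrees, those with at most $n^{\delta/8}$ nodes. These are
detected and compressed, then paths are compressed, and the process is repeated
and finally reversed. The analysis follows four node states and views that are
only partly symmetric. Diameters above $n^{\delta/8}$ are passed to the
algorithm of~\cite{CC22}.

\paragraph{One Table of Shortcuts.}
Our main observation is that no machine ever needs the whole view of a node. We
store each shortcut as a constant-size record in one sorted table, where the
shortcuts of a node may fill many machines. This has three consequences.
\begin{enumerate}
\item No node has to stop, and every shortcut can be stored in both directions.
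The progress argument then applies to \emph{every} path of the forest, so
exponentiation alone finds the components.
\item The cost of a direction is the number of pairs of shortcuts to be joined,
and this number is easy to compute exactly. Skipping the most expensive
direction saves at least as much as skipping the parent.
\item The table grows by a factor of at most $4^t$ in $t$ steps, whatever $D$
is. Neither a wrong guess nor a large diameter needs special treatment.
\end{enumerate}

\subsection{Further Related Work}

Grunau et al.~\cite{GLMPU23} extended balanced exponentiation to a prescribed
radius, again with a guarantee for nodes in subtrees of size at most
$n^{\delta/8}$. Gupta et al.~\cite{GLM23} built on~\cite{BLMOU23} to solve
dynamic programs on trees.

Deterministic contraction by a constant factor in $O(1)$ rounds is
known~\cite{CC22,FGG22}. We include a direct proof. It combines the classical
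random-mate rule (see~\cite{MR85}) with one Cole--Vishkin coloring
step~\cite{CV86}. Coloring first, so that random choices can be replaced by
exhaustive search, is the approach of Fischer, Giliberti and
Grunau~\cite{FGG22}.

Conditional $\Omega(\log D)$ lower bounds for connectivity appear
in~\cite{BDELM19,CC22,BLMOU23}, and the one in~\cite{CC22} already allows
arbitrarily small $D$. These proofs cut the cycles into paths. Ours uses layered
graphs of permutations, a standard construction that Beame, Koutris and
Suciu~\cite{BKS17} used for connectivity lower bounds in a restricted \mpc model.

\section{Overview, Roadmap and Notation}

Section~\ref{sec:maxid} is the core of the proof. It finds the maximum ID of
every tree when some spare memory is available. Section~\ref{sec:cc} creates the
spare memory and proves the upper bound of Theorem~\ref{thm:main}.
Section~\ref{sec:hardness} proves the lower bound. Appendix~\ref{app} expresses
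the steps of the algorithm through sorting and prefix sums.

\subsection{Definitions and Notation}

The input is a forest $G$ with $n$ nodes and $m<n$ edges. We identify nodes with
their IDs, and we replace $D$ by $2$ if it is smaller. A deterministic algorithm
is \emph{component-stable}~\cite{CDP21} if its output at a node $v$ is
determined by $v$, the topology and IDs of the component of $v$, the number $n$,
and the maximum degree of the input.

A \emph{record} consists of $O(1)$ words. The only result that we use without
proof is the following; see also \cite[Lemma~2.1]{CC22} and
\cite[Lemma~2.1]{FGG22}.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact}
A sequence of $O(n)$ records can be sorted, and its prefix sums under an
associative operation on records can be computed, deterministically in $O(1)$
low-space \mpc rounds with $O(n)$ words of global memory.
\end{fact}

\section{The \maxid Problem}\label{sec:maxid}

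In the \maxid problem, each node of a forest $F$ has to find the maximum ID in
its tree. We solve it here for forests with few edges. Write $m_F$ for the
number of edges of $F$.

\begin{lemma}[Solving \maxid]\label{lem:maxid}
Let $t\ge1$ be an integer, and let $F$ be a forest with at most $n$ nodes and
$m_F\le n/4^t$. The deterministic algorithm $\solver(F,t)$ takes $O(t)$
low-space \mpc rounds and $O(n)$ words of global memory, and labels every node
with some ID from its component. If all components have diameter at most
$(4/3)^t$, every label is the maximum ID of the component.
\end{lemma}

\subsection{Definitions}

A \emph{path} is a simple path of $F$ with at least one edge, traversed in one
of its two directions. The reverse of $P$ is $\rev P$. A path $Q$ \emph{extends}
$P$ if $Q$ starts where $P$ ends, and the first edge of $Q$ is not the reverse
of the last edge of $P$. In that case the concatenation $PQ$ is again a path,
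because a walk in a forest that never immediately turns back is simple.

The algorithm builds sets of paths $H_0\subseteq H_1\subseteq\dots\subseteq H_t$,
each closed under reversal. We call their elements \emph{shortcuts}. A shortcut
is stored as one record that holds only its first and last edge. For a node $v$
and a neighbor $u$, let
\[
B_i(v,u)=\{(P,Q)\in H_i\times H_i \mid
\text{$P$ starts with the edge $(v,u)$ and $Q$ extends $P$}\}.
\]

\subsection{\maxid: The Algorithm}

\begin{framed}
\noindent$\solver(F,t)$
\begin{enumerate}[leftmargin=*]
\item Let $H_0$ consist of the $2m_F$ paths with one edge.
\item For $i=0,\dots,t-1$, start from $H_{i+1}=H_i$ and do the following for all
non-isolated nodes $v$ in parallel.
\begin{enumerate}
\item Let $s(v)$ be the neighbor $u$ that maximizes $|B_i(v,u)|$, with ties
broken by ID.
\item For every neighbor $u\ne s(v)$, \emph{join} every pair
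$(P,Q)\in B_i(v,u)$, that is, add $PQ$ and $\rev{PQ}$ to $H_{i+1}$.
\end{enumerate}
\item Set $\ell(v)=v$ for every node. Three times, for all $v$ in parallel,
replace $\ell(v)$ by the maximum of $\ell(v)$ and all $\ell(w)$ such that $H_t$
has a shortcut from $v$ to $w$. Return $\ell$.
\end{enumerate}
\end{framed}

The pairs in $B_i(v,s(v))$ are counted, but they are never written down.

\subsection{Measure of Progress}

For a path $R$, let $k_i(R)$ be the least number of shortcuts in $H_i$ whose
concatenation is $R$.

\begin{lemma}\label{lem:progress}
For every path $R$ and every $i<t$, we have
$k_{i+1}(R)-3\le\frac34\,(k_i(R)-3)$.
\end{lemma}

\begin{proof}
Write $R$ as a concatenation of $k=k_i(R)$ shortcuts from $H_i$, and form
$\lfloor k/4\rfloor$ disjoint groups of four consecutive ones. Consider a group
$P_1,P_2,P_3,P_4$. Let $v$ be the node where $P_2$ ends, and let $u$ and $u'$ be
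the nodes just before and just after $v$ on $R$. Then
\[
(\rev{P_2},\rev{P_1})\in B_i(v,u)\qquad\text{and}\qquad(P_3,P_4)\in B_i(v,u').
\]
At most one of $u$ and $u'$ is $s(v)$, so $H_{i+1}$ contains $P_1P_2$ or
$P_3P_4$. Each group thus saves one shortcut, and
$k_{i+1}(R)\le k-\lfloor k/4\rfloor\le k-(k-3)/4$.
\end{proof}

\subsection{Memory Bound}

\begin{lemma}\label{lem:memory}
Iteration $i$ joins at most $4^i m_F$ pairs. Moreover,
$|H_i|\le 2\cdot4^i m_F$ for all $i\le t$.
\end{lemma}

\begin{proof}
For the analysis, root each tree of $F$ anywhere. A node $v$ has at most one
neighbor that is not its child, so the choice of $s(v)$ gives
\[
\sum_{v}\ \sum_{u\ne s(v)}|B_i(v,u)|\ \le\
\sum_{v}\ \sum_{u\text{ child of }v}|B_i(v,u)|.
\]
The left side is the number of joined pairs. Consider a pair $(P,Q)$ counted on
the right. The path $PQ$ starts by going down, and hence goes down all the way.
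The pair is therefore determined by the last node of $Q$ and the lengths of $P$
and $Q$. That node is one of the $m_F$ non-roots. Both lengths lie in
$\{1,\dots,2^i\}$, since an iteration at most doubles the length of the longest
shortcut. So the right side is at most $4^i m_F$.

It follows that $|H_{i+1}|\le|H_i|+2\cdot4^i m_F$, which gives the second claim
by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maxid}]
By Lemma~\ref{lem:memory}, every iteration has $O(n)$ shortcuts and joins $O(n)$
pairs. It can therefore be carried out in $O(1)$ rounds with $O(n)$ global
memory, as can Steps~1 and~3 (Lemma~\ref{lem:impl}). Labels travel only along
paths of $F$, so they stay in their component.

If all diameters are at most $(4/3)^t$, then Lemma~\ref{lem:progress} gives
$k_t(R)-3\le(3/4)^t(k_0(R)-3)<1$ for every path $R$. Every node is then at most
three shortcuts away from the maximum ID of its component, and learns it in
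Step~3.
\end{proof}

\section{Connected Components (\textsf{CC})}\label{sec:cc}

To apply Lemma~\ref{lem:maxid}, we reduce the number of edges by a factor of
$4^t$ in $O(t)$ rounds. Contracting edges of a forest yields a forest. It
neither merges nor splits components, and it does not increase their diameters.

\subsection{\textsf{CC}: Preprocessing}

\begin{lemma}[Contraction]\label{lem:contract}
In a forest $F$ with at most $n$ nodes, one can deterministically contract at
least $m_F/4$ edges in $O(1)$ low-space \mpc rounds with $O(n)$ words of global
memory. Every node $v$ learns its image $f(v)$ in the contracted forest.
\end{lemma}

\begin{proof}
Every non-isolated node $v$ picks its largest neighbor $p(v)$. It takes the
color $c(v)=(j,b)$, where $j$ is the first bit position in which $v$ and $p(v)$
differ, and $b$ is the $j$-th bit of $v$. There are $O(\log n)$ colors. We have
$c(v)\ne c(p(v))$, since otherwise $v$ and $p(v)$ would agree in bit $j$.

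Given a set $A$ of colors, say that $v$ \emph{moves} if $c(v)\in A$ and
$c(p(v))\notin A$. For a uniformly random $A$, each non-isolated node moves with
probability $1/4$. A forest has at least $m_F$ non-isolated nodes, so some $A$
makes at least $m_F/4$ nodes move. To find one, count for each ordered pair of
colors the nodes $v$ for which $(c(v),c(p(v)))$ is that pair. These
$O(\log^2 n)$ counts determine the number of moving nodes for every $A$. One
machine collects them, tries the sets $A$ one after another, and broadcasts the
first best one, which takes $O(\log n)$ bits to describe.

Let $f(v)=p(v)$ if $v$ moves, and $f(v)=v$ otherwise. If $v$ moves, then $p(v)$
does not. So the edges $\{v,p(v)\}$ of the moving nodes are distinct and form
disjoint stars. We contract them by replacing every node $v$ with $f(v)$ and
deleting loops. All these steps are groupings and lookups (Appendix~\ref{app}).
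\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{framed}
\noindent$\textsf{Components}(G)$
\begin{enumerate}[leftmargin=*]
\item Set $F=G$, and set $\rep(v)=v$ for every node $v$ of $G$.
\item For $t=1,2,4,8,\dots$:
\begin{enumerate}
\item Repeat $5t$ times: contract $F$ using Lemma~\ref{lem:contract}, and
replace every $\rep(v)$ by $f(\rep(v))$.
\item Compute $\ell=\solver(F,t)$.
\item If $\ell(u)=\ell(w)$ for every edge $\{u,w\}$ of $F$, leave the loop.
\end{enumerate}
\item Group the nodes $v$ of $G$ by $\ell(\rep(v))$. Each node outputs the
maximum ID in its group.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $F$ is a forest whose components have diameter at most $D$. Two
nodes $v,w$ are connected in $G$ exactly when $\rep(v),\rep(w)$ are connected
in $F$.

\emph{Memory.} After Step~2(a) we have $m_F\le(3/4)^{5t}m\le n/4^t$, because
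$(3/4)^5<1/4$. So Lemma~\ref{lem:maxid} applies in every iteration, and both
subroutines use $O(n)$ words. The other steps are groupings and lookups on
$O(n)$ records, and take $O(1)$ rounds each.

\emph{Correctness.} When the loop ends, $\ell$ is constant on each component of
$F$. Different components have different labels, since a label is an ID from its
own component. The groups of Step~3 are therefore the components of $G$.

\emph{Runtime.} The iteration with parameter $t$ takes $O(t)$ rounds. By
Lemma~\ref{lem:maxid}, the test in Step~2(c) succeeds once $t\ge\log_{4/3}D$. As
$t$ doubles, the total is $O(\log D)$ rounds. The algorithm never refers to $D$.

\emph{Stability.} The contractions depend on the whole forest, but the output at
a node is the maximum ID of its component and depends on nothing else. As
in~\cite{BLMOU23}, the algorithm is thus component-stable by definition.

\emph{Optimality.} This is Theorem~\ref{thm:lower} below.
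\end{proof}

\section{Conditional Hardness Results}\label{sec:hardness}

As in~\cite{CC22,BLMOU23}, we use the conjecture with polynomial global memory.

\begin{conjecture}[\vs]\label{conj}
For no constant $\delta<1$ is there an \mpc algorithm with $O(n^\delta)$ local
memory and polynomial global memory that distinguishes one cycle of length $n$
from two cycles of length $n/2$ in $o(\log n)$ rounds, with failure probability
at most $1/n$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}, and let $D(N)\le N$ tend to infinity with $N$. No
low-space \mpc algorithm with polynomial global memory finds the components of
all $N$-node disjoint unions of paths of length at most $D(N)$ in
$o(\log D(N))$ rounds. This holds even for algorithms that are not
component-stable and may fail with probability $1/N$.
\end{theorem}

\begin{proof}
Suppose that $\mathcal A$ is such an algorithm, with local memory $O(N^\delta)$.
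Fix $0<\varepsilon<1$ with $(1+\varepsilon)\delta<1$. For an instance of the \vs
problem with $n$ nodes, $n$ large, put
\[
N=\lceil4n^{1+\varepsilon}\rceil\qquad\text{and}\qquad
k=\lfloor\min\{D(N),\,n^\varepsilon\}\rfloor .
\]
Then $k\to\infty$ and $\log D(N)=O(\log k)$. So a call to $\mathcal A$ on $N$
nodes, together with $O(1)$ further rounds, takes $o(\log k)$ rounds.

Let $X$ be the set of the $2n$ directed edges of the instance. Define a
permutation $\pi$ of $X$ by $\pi(u,v)=(v,w)$, where $w$ is the neighbor of $v$
other than $u$. Each orbit of $\pi$ runs once around a cycle. Hence $\pi^{n/2}$
is the identity if and only if there are two cycles.

We store a permutation $\sigma$ of $X$ as the table of pairs $(x,\sigma(x))$.
For $0\le j\le k$, one call to $\mathcal A$ computes $\sigma^j$, as follows.
Take the nodes $X\times\{0,\dots,j\}$, and connect $(x,i-1)$ to $(\sigma(x),i)$
for all $x\in X$ and $1\le i\le j$. This is a disjoint union of paths of length
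$j\le D(N)$. It has at most $2n(k+1)\le N$ nodes, and we pad it to $N$ with
isolated nodes. The only node of layer $j$ in the component of $(x,0)$ is
$(\sigma^j(x),j)$. So after running $\mathcal A$, a lookup by component label
yields $\sigma^j$.

Now write $n/2$ in base $k$. Start with $\sigma$ equal to the identity. For each
digit $a$, beginning with the most significant, replace $\sigma$ by
$\sigma^k\circ\pi^a$. This costs two calls and one more lookup per digit, and
ends with $\sigma=\pi^{n/2}$. There are $O(\log n/\log k)$ digits, so we decide
the instance in $o(\log n)$ rounds. The local memory is
$O(n^{(1+\varepsilon)\delta})$, the global memory is polynomial, and the failure
probability is $O(\log n)/N\le1/n$. This contradicts Conjecture~\ref{conj}.
\end{proof}

\appendix

\section{\mpc Implementation Details}\label{app}

All data are kept in tables of $O(n)$ records, spread evenly over the machines.
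The records that concern one node need not share a machine, so large degrees
require no care. Fact~\ref{fact} gives the following operations in $O(1)$ rounds
with $O(n)$ global memory.

\begin{description}
\item[Grouping.] Each record has a key and a value, and learns the sum, minimum
or maximum of the values with its key. Sort by key, and take prefix sums from
the left and from the right, restarting whenever the key changes. This also lets
us count, broadcast, and remove duplicates.

\item[Lookup.] Any number of requests fetch the entry that a table holds for
their key. Group the requests with the entries, giving each request the value
$-\infty$, and take maxima. In particular, each machine can fetch the outputs of
the nodes it held at the start, by attaching its address to the requests.

\item[Copying.] Each record $r$ has an integer $a_r\ge0$, where
$a=\sum_r a_r=O(n)$, and is replaced by the records $(r,1),\dots,(r,a_r)$. Drop
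the records with $a_r=0$. Prefix sums split $\{1,\dots,a\}$ into intervals, one
of length $a_r$ for each remaining $r$. Create a slot for each of $1,\dots,a$,
evenly over the machines, and sort so that each record comes just before the
slots of its interval. A prefix computation then hands each slot the last record
before it, together with the start of its interval.
\end{description}

\begin{lemma}\label{lem:impl}
Let $F$ have at most $n$ nodes. Suppose that each $H_i$ has size $O(n)$ and each
iteration of $\solver(F,t)$ joins $O(n)$ pairs. Then Step~1, each iteration of
Step~2, and Step~3 take $O(1)$ low-space \mpc rounds with $O(n)$ words of global
memory.
\end{lemma}

\begin{proof}
Step~1 is local, and Step~3 consists of three lookups and three groupings.

Consider iteration $i$ of Step~2. A shortcut $P$ with first edge $(v,v')$ and
last edge $(w',w)$ has the record $(v,v',w',w)$. Since $F$ is a forest, this
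record determines $P$. The records of $PQ$ and $\rev{PQ}$ can be read off from
those of $P$ and $Q$.

Sort $H_i$ lexicographically and number its records. The shortcuts that start at
a node $w$ occupy an interval $I(w)$ of positions, and those that start with the
edge $(w,w')$ occupy a subinterval $I(w,w')$. Grouping finds the endpoints of
all these intervals. The shortcuts that extend $P=(v,v',w',w)$ are exactly those
at the positions $I(w)\setminus I(w,w')$. With two lookups, $P$ learns both
intervals, and hence the number $a_P$ of its extensions.

Summing $a_P$ over the shortcuts with first edge $(v,v')$ gives $|B_i(v,v')|$.
This number is $O(n^2)$, so it fits into a record. Grouping by $v$ then tells
$s(v)$ to every shortcut that starts at $v$. Reset $a_P$ to $0$ whenever
$v'=s(v)$. Now $\sum_P a_P$ is the number of pairs to be joined, which is
$O(n)$. In a new table, make $a_P$ copies of each $P$. The $j$-th copy looks up
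the shortcut $Q$ at the $j$-th position of $I(w)\setminus I(w,w')$, and writes
the records of $PQ$ and $\rev{PQ}$. Merging these with $H_i$ and removing
duplicates gives $H_{i+1}$.
\end{proof}

\end{document}
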